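# Tight Query Bounds for Robust Minimax Optimization with Smooth, Nonnegative, Non-Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Xian, Chen and Huang (2024) motivate generalized smooth minimax optimization by distributionally robust optimization over $n$ losses that are smooth but not Lipschitz. Their stochastic methods have rate $O(\epsilon^{-4})$, under conditions that this application can violate. We determine the best rate on the application itself, for nonnegative smooth losses that are bounded at the initial point. Our bounds count the loss-and-gradient queries of arbitrary randomized algorithms, in unrestricted dimension, for small $\epsilon$ and for $n$ above a constant.

For a $\chi^2$ penalty whose weight is fixed and at most the initial loss bound, the complexity is $\Theta(\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-4}\})$. So $\epsilon^{-4}$ is attainable, and variance reduction cannot improve it uniformly in $n$. For such Cressie–Read penalties of order $k\in(1,2]$ and $n\ge\epsilon^{-2}$, the complexity is $\Theta(\min\{n^{(3-k)/2}\epsilon^{-k},\epsilon^{-2k/(k-1)}\})$. For the weaker penalty $\sum_i(y_i-1/n)^2$ used in their example, it is $\Theta(n\epsilon^{-2})$ once $n$ exceeds a constant multiple of $\epsilon^{-4}$.

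## 1. Introduction

Distributionally robust optimization (DRO) lets an adversary reweight $n$ training losses at a price. With $\mathcal Y$ the simplex in $\mathbb R^n$, the problem is

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}\ f(x,y)=\sum_{i=1}^ny_il_i(x)-V(y),\qquad V(y)=\frac\lambda k\Big(\frac1n\sum_{i=1}^n(ny_i)^k-1\Big).\tag{1}$$

Here $1<k\le2$, and $V$ is a multiple of the Cressie–Read divergence. The case $k=2$ is the $\chi^2$ penalty $\frac{\lambda n}2\|y-\mathbf 1/n\|^2$. The problem is nonconvex in $x$ and strongly concave in $y$. We seek an $\epsilon$-stationary point of $\Phi(x)=\max_yf(x,y)$, that is, a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Xian et al. (2024) observe that $f$ fails to be Lipschitz smooth when the losses are smooth but not Lipschitz. This is their leading example, and an instance of (1) is their experiment. They introduce $l_x$-$l_y$-smoothness and give $O(\epsilon^{-4})$ bounds for stochastic descent-ascent methods under it. Since variance reduction achieves $O(\epsilon^{-3})$ for DRO with Lipschitz losses of bounded variance (Chen et al., 2023), one might expect the same improvement on their example. We show that it is impossible and find the optimal rates.

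All our results assume nonnegative smooth losses with $l_i(0)\le\Delta$, a weight $\lambda\le\Delta$, and small $\epsilon$.

- For fixed $\lambda$ and $n$ above a constant, we determine the complexity in $n$ and $\epsilon$ without logarithmic gaps. The best rate independent of $n$ is $\epsilon^{-4}$ for $k=2$ and $\epsilon^{-2k/(k-1)}$ in general. For sufficiently large $n$, the dependence on the smoothness constant, $\Delta$ and $\lambda$ is also tight.
- For the penalty in the example of Xian et al., which has $\lambda=2/n$, we show that $\Theta(\epsilon^{-2})$ passes over the data are necessary and sufficient when $n\gtrsim\epsilon^{-4}$. The plain average of the same losses needs only $O(1)$ passes.
- One variance-reduced algorithm attains all the upper bounds. It needs no Lipschitz or variance assumption.

## 2. Preliminary

### 2.1. Algorithms and Lower Bounds

Gao and Liu (2026) improve the batch size and confidence dependence of Xian et al., under a similar smoothness condition and light-tailed noise. Zhou (2026) studies Lipschitz smooth finite-sum minimax problems, with lower bounds for zero-respecting algorithms. Neither smoothness condition covers (1) with general smooth losses.

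For DRO, Levy et al. (2020) give upper and lower bounds with convex, bounded, Lipschitz losses. Duchi and Namkoong (2021) give statistical lower bounds for Cressie–Read balls. The closest upper bounds to ours are the $O(\epsilon^{-4})$ of Jin et al. (2021) and the $O(\epsilon^{-3})$ of Chen et al. (2023). Both require Lipschitz losses of bounded variance and a penalty with smooth conjugate. The last requirement excludes $k<2$.

For plain averages of smooth functions, SPIDER needs $O(n+\sqrt n\,\epsilon^{-2})$ queries (Fang et al., 2018). Peng et al. (2026) prove a matching lower bound under individual smoothness, without requiring nonnegative components. As in their work, we spread each hidden direction over many components. We also use the chain method of Carmon et al. (2020) and smooth progress gates in the spirit of Arjevani et al. (2023). Hiding links in random losses appears in Carmon et al. (2021).

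### 2.2. A Counterexample to Generalized Smoothness

Definition 2.5 of Xian et al., with $G_1=1$, requires $\nabla_xf$ to be $l_x(\|\nabla_xf(z_0)\|+1)$-Lipschitz near each point $z_0$. They state that their DRO example satisfies this definition. In general it does not.

**Example 1.** Take $n=2$, $l_1(x)=x^2/2$ and $l_2=0$. At $y=(s,1-s)$ we have $\nabla_xf=sx$. The definition at $s=0$ would give $|x|\le\sqrt2\,l_x(1)$ for every $x$, which is false.

We therefore make assumptions directly on the losses.

### 2.3. Problem Class and Duality

**Assumption 2.1.** Each $l_i:\mathbb R^d\to[0,\infty)$ has an $L$-Lipschitz gradient and satisfies $l_i(0)\le\Delta$. Moreover $0<\lambda\le\Delta$.

**Definition 2.2.** A query $(i,x)$ returns $l_i(x)$ and $\nabla l_i(x)$. The complexity $\mathcal N$ is the least budget such that, in every dimension, some randomized algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 2.1.

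One query gives a single-sample stochastic gradient of $f$. Lower bounds on $\mathcal N$ thus cover minibatch SGDA and SGDmax with any stepsize rule, as well as variance-reduced methods. We write

$$q=\frac k{k-1}\ge2,\qquad \kappa=\frac\Delta\lambda,\qquad K=\kappa^{q-1},\qquad T=\frac{L\Delta}{\epsilon^2}.$$

This $\kappa$ differs from the condition number of Xian et al. Positive constants $c,C$ depend only on $k$ and may change between lines. In the algorithm and proofs we rescale $x$ and $f$ so that $L=\Delta=1$, $\lambda=1/\kappa$ and $T=\epsilon^{-2}$.

Let $\mathsf A[\cdot]$ denote the average over $i$, and let $\mathcal R(h)=\max_{y\in\mathcal Y}\{\langle y,h\rangle-V(y)\}$. Lagrange duality for the constraint $\sum_iy_i=1$ gives

$$\mathcal R(h)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1{\kappa k}+\frac{\mathsf A[(\kappa(h_i-\eta))_+^q]}{\kappa q}\Big\},\qquad ny_i(h)=(\kappa(h_i-\eta))_+^{q-1}.\tag{2}$$

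In the second formula, $y(h)$ is the unique maximizer and $\eta$ is the minimizer, characterized by $\sum_iy_i=1$. We have $\nabla\mathcal R(h)=y(h)$, $\mathcal R(h+s\mathbf 1)=\mathcal R(h)+s$ and $\Phi(x)=\mathcal R(l(x))\ge0$.

## 3. Algorithm

Following Jin et al. (2021), we minimize jointly over $z=(x,\eta)$. Define

$$u_i(z)=\kappa(l_i(x)-\eta)_+,\qquad g_i(z)=\eta+\frac1{\kappa k}+\frac{u_i(z)^q}{\kappa q},\qquad G=\mathsf A[g_i]\ge\Phi .$$

At $z_0=(0,1)$ every $u_i$ vanishes, so $\nabla G(z_0)=(0,1)$ is known without a query.

**Algorithm 1**

*Parameters:* stepsize $\gamma\le1$, horizon $N$, and numbers $W,r\ge1$. Put $p=\gamma/W$ and $b=\lceil W(\kappa r^2)^{q-2}\rceil$.

*Initialize:* $z_0=v_0=(0,1)$, anchor $\bar x=0$, and $\bar l_i=1$ for all $i$.

For $t=0,\dots,N-1$:

1. If $\|x_t-\bar x\|>r$, set $\bar x=x_t$ and query $\bar l_i=l_i(x_t)$ for all $i$.
2. Let $\pi$ be the distribution with $\pi_i\propto(\bar l_i+r^2)^{q-2}$.
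3. Set $z_{t+1}=z_t-\gamma v_t$.
4. With probability $p$, set $v_{t+1}=\nabla G(z_{t+1})$. Otherwise draw $i_1,\dots,i_b$ independently from $\pi$ and set
$$v_{t+1}=v_t+\frac1b\sum_{s=1}^b\frac{\nabla g_{i_s}(z_{t+1})-\nabla g_{i_s}(z_t)}{n\pi_{i_s}}.$$

*Output:* $x_t$ for a uniformly random $t\in\{0,\dots,N-1\}$.

Step 4 is the PAGE estimator (Li et al., 2021). Keeping sampling weights fixed inside a ball is an idea from Carmon et al. (2021). For $k=2$ the sampling is uniform.

## 4. Complexity Analysis

### 4.1. Main Theorems

Assumption 2.1 is in force throughout. Define

$$\Gamma(n)=\begin{cases}(K+\sqrt{nK})\,T,&n\le KT,\\ \sqrt\kappa\;n^{(3-k)/2}\,T^{k/2},&KT<n\le KT^q,\\ KT^q,&n>KT^q.\end{cases}$$

**Theorem 4.1.** Let $T\ge1$. With suitable parameters and a budget of $C\,\Gamma(n)$ queries, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $0.9$.

**Theorem 4.2.** Let $T\ge C$. If $n\ge KT$, then $\mathcal N\ge c\,\Gamma(n)$. If $CK\le n\le KT$, then $\mathcal N\ge c(\sqrt n\,T+n\sqrt T)$. Both bounds hold even if the variance of $l_i(x)$ over $i$ is at most $\Delta^2$ at every $x$.

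**Corollary 4.3.** Fix $k,L,\Delta,\lambda$. For small $\epsilon$ and $n$ above a constant, the complexity is as follows.

| Number of losses | $\mathcal N$ |
|---|---|
| $n\le\epsilon^{-2}$ | $\Theta(\sqrt n\,\epsilon^{-2})$ |
| $\epsilon^{-2}\le n\le\epsilon^{-2k/(k-1)}$ | $\Theta(n^{(3-k)/2}\epsilon^{-k})$ |
| $n\ge\epsilon^{-2k/(k-1)}$ | $\Theta(\epsilon^{-2k/(k-1)})$ |

Xian et al. take $\lambda$ of order $1/n$, so that $n<KT$. A second construction settles this case.

**Theorem 4.4.** Let $k=2$, $T\ge C$ and $n\ge\max\{\kappa,CT^2\}$. Then, up to absolute constants,
$$\mathcal N=\Theta\big(\min\{\sqrt{n\kappa}\,T,\ \kappa T^2\}\big).$$

**Corollary 4.5.** Let $L=\Delta=1$ and $V(y)=\sum_i(y_i-1/n)^2$, so that $\kappa=n/2$. For small $\epsilon$ and $n\ge C\epsilon^{-4}$, we have $\mathcal N=\Theta(n\epsilon^{-2})$.

### 4.2. Sketch of Proof

Consider $\kappa=1$. A smooth loss can rise to height $H\ge1$ within distance $\sqrt H$. The adversary then multiplies its weight by about $H^{q-1}$. A fraction $H^{-q}$ of the losses can do this while $\Phi$ stays bounded.

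Our hard instance is a chain of about $\sqrt{T/H}$ links. At each link a new random set of losses rises, and only these losses carry the next descent direction. A term common to all losses cancels the effect of the rise on $\Phi$. Each link costs order $n$ queries, and the smallest usable height is of order $(n/T)^{k-1}$. This gives the middle rate $n\sqrt{T/H}$. The algorithm matches it with about one full pass per distance $\sqrt H$ travelled.

For weak penalties the links are shorter, and the gradient that a loss acquires within one link is too small. We instead give each loss a permanent unit slope in its own coordinate. The adversary's weights then select the hidden direction.

The upper bound uses a stopping time, as in Li et al. (2023) and Xian et al. Its potential function also contains $\|v_t\|^2$. As in the convex analysis of SARAH (Nguyen et al., 2017), positive curvature decreases this term. That decrease pays for the variance caused by the curvature and gives the sharp dependence on $\kappa$.

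### 4.3. Discussion

Our results do not contradict the theorems of Xian et al. under their stated assumptions. They show what an extension to the DRO example can achieve. An $\epsilon^{-4}$ rate uniform in $n$ is optimal for a fixed $\chi^2$ penalty. It is impossible for $k<2$, and also for $\lambda=2/n$. The variance clause in Theorem 4.2 shows that Lipschitz continuity cannot be dropped from the known $O(\epsilon^{-3})$ bound.

We do not determine the dependence on $\kappa$ for $n\ll KT$ outside the range of Theorem 4.4. The hard instances have polynomially large dimension, so faster rates may be possible in fixed dimension.

## 5. Conclusion

In the ranges stated above, we have matched upper and lower bounds for penalized DRO with smooth nonnegative losses. For a fixed penalty, the cost of dropping Lipschitz continuity comes from rare losses that grow as the iterate moves. For the weak penalty of Xian et al. and large $n$, every method needs order $\epsilon^{-2}$ passes over the data.

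## A. Analysis of Algorithm 1

Put $a_i(z)=l_i(x)-\eta$. A nonnegative $1$-smooth function satisfies $\|\nabla l_i\|^2\le2l_i$. Hence

$$\|\nabla a_i\|^2\le2l_i+1\le(1+l_i)^2,\qquad l_i(x')\le2l_i(x)+\|x'-x\|^2.\tag{3}$$

Also $l_i\le\eta+u_i/\kappa$ by definition. For $M\ge1$, call $z$ *$M$-regular* if $G(z)\le100$ and $|\partial_\eta G(z)|\le M$. Constants $C_M$ may depend on $M$ as well as $k$.

**Lemma A.1.** Let $z$ be $M$-regular and $\|z'-z\|\le1/\kappa$. Then $u_i(z')\le2u_i(z)+102$, and at $z'$,
$$\mathsf A[u_i^{q-1}]\le CM,\qquad|\eta|\le C_M,\qquad\mathsf A[u_i^q]\le C_M\kappa,\qquad\mathsf A[l_i^q]\le C_M.$$

*Proof.* At $z$, the identity $\partial_\eta G=1-\mathsf A[u_i^{q-1}]$ gives $\mathsf A[u_i^{q-1}]\le1+M$. We have $\eta\le G\le100$. If $\eta<-1$, then every $u_i^{q-1}\ge-\eta$, so $\eta\ge-1-M$ in all cases. It follows that $\mathsf A[u_i^q]\le q\kappa(101+M)$.

By (3) and smoothness, $u_i(z')\le u_i(z)+l_i(x)+2\le2u_i(z)+102$. The first three bounds at $z'$ follow. The last follows from $0\le l_i\le\eta+u_i/\kappa$. ∎

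**Lemma A.2.** Let $z$ be $M$-regular and $\|\delta\|\le1/\kappa$. Put $D_i=\nabla g_i(z+\delta)-\nabla g_i(z)$ and $D=\mathsf A[D_i]$. Let $U_i$ be the maximum of $u_i$ on the segment $[z,z+\delta]$. There is a constant $C_1$, independent of $M$, such that $E=\langle D,\delta\rangle+C_1M\|\delta\|^2$ satisfies:

1. $0\le E\le C_M\kappa\|\delta\|^2$.
2. $\|D_i\|^2\le U_i^{q-2}\theta_i$ for some $\theta_i\ge0$ with $\mathsf A[\theta_i]\le C_M\kappa E$, where $0^0=1$.
3. $\|D\|^2\le C_M\kappa E$.

*Proof.* Along $z+s\delta$, $0\le s\le1$, the map $\nabla g_i=(0,1)+u_i^{q-1}\nabla a_i$ is Lipschitz. For almost every $s$, its derivative is
$$\dot D_i=c_i\langle\nabla a_i,\delta\rangle\nabla a_i+u_i^{q-1}w_i,\qquad c_i=(q-1)\kappa u_i^{q-2}\mathbf 1_{u_i>0},\quad\|w_i\|\le\|\delta\|.$$

Put $\beta_i=c_i\langle\nabla a_i,\delta\rangle^2\ge0$. By (3), $\kappa\|\nabla a_i\|^2\le C_M(\kappa+u_i)$, and so $\beta_i\le C_Mu_i^{q-2}(\kappa+u_i)\|\delta\|^2$. Lemma A.1 then gives
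$$\mathsf A[\beta_i]+\mathsf A[u_i\beta_i]\le C_M\kappa\|\delta\|^2,\qquad\Big|\langle D,\delta\rangle-\int_0^1\mathsf A[\beta_i]\,ds\Big|\le CM\|\delta\|^2.$$
Taking $C_1=C+1$ proves part 1 and also gives $E\ge\int_0^1\mathsf A[\beta_i]\,ds+\|\delta\|^2$.

Next,
$$\|\dot D_i\|^2\le u_i^{q-2}\big[C_M(\kappa+u_i)\beta_i+2u_i^q\|\delta\|^2\big].$$
The bracket has average at most $C_M\kappa(\mathsf A[\beta_i]+\|\delta\|^2)$. Taking $\theta_i$ to be its integral over $s$ proves part 2. Finally, Cauchy–Schwarz gives $\|D\|^2\le\mathsf A[U_i^{q-2}]\,\mathsf A[\theta_i]$, and $\mathsf A[U_i^{q-2}]\le C_M$ by Lemma A.1. ∎

**Lemma A.3.** If $z=(x,\eta)$ is $M$-regular, then $\|\nabla\Phi(x)\|\le C_M\|\nabla G(z)\|$.

*Proof.* Let $\eta^*$ minimize $G(x,\cdot)$. The point $(x,\eta^*)$ is also $M$-regular. Order $\eta,\eta^*$ as $\eta_1\le\eta_2$, and put
$$w_i=u_i(x,\eta_1)^{q-1},\qquad d_i=w_i-u_i(x,\eta_2)^{q-1}\ge0.$$
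Then $\mathsf A[w_i]\ge1$ and $\mathsf A[d_i]=|\partial_\eta G(z)|$. Where $w_i>0$, the ratio
$$\frac{d_i}{w_i}=1-\Big(\frac{(l_i-\eta_2)_+}{l_i-\eta_1}\Big)^{q-1}$$
is nonincreasing in $l_i$. By (2), (3) and Chebyshev's sum inequality with weights $w_i$,
$$\|\nabla\Phi(x)-\nabla_xG(z)\|\le\mathsf A[d_i(1+l_i)]\le\mathsf A[d_i]\,\mathsf A[w_i(1+l_i)].$$
The last factor equals $(1+\eta_1)\mathsf A[w_i]+\mathsf A[u_i(x,\eta_1)^q]/\kappa\le C_M$. ∎

**Proof of Theorem 4.1.** Let $e_t=v_t-\nabla G(z_t)$ and
$$\Psi_t=G(z_t)+\alpha\|v_t\|^2+W\|e_t\|^2.$$
Fix $0<\alpha\le1/8$ with $20C_1\sqrt\alpha\le1/16$, and put $M=20/\sqrt\alpha$. Then $\alpha C_1M\le1/16$ and $\Psi_0\le3$. Take $\gamma=c_0/\kappa$ with $c_0\le\sqrt\alpha/10$. The constants $C$ in the one-step estimates below do not depend on $c_0$.

Let $\tau$ be the first time that $\Psi_t>100$. For $t<\tau$, the point $z_t$ is $M$-regular and $\delta=-\gamma v_t$ has norm at most $1/\kappa$.

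*Variance.* Fix $t<\tau$. Along the step, $\|x-\bar x\|\le r+1$, so (3) gives $U_i\le C\kappa(\bar l_i+r^2)$. The $\bar l_i$ are either all $1$ or the losses at a regular iterate. Hence $\mathsf A[(\bar l_i+r^2)^{q-2}]\le Cr^{2(q-2)}$, and
$$U_i^{q-2}/(n\pi_i)\le C(\kappa r^2)^{q-2}.$$
The sampled increment has mean $D$. By Lemma A.2, its variance is at most
$$\frac1b\,\mathsf A\Big[\frac{\|D_i\|^2}{n\pi_i}\Big]\le\frac{C\kappa E}W.$$

*Descent.* Write $\nabla G=\nabla G(z_t)$ and condition on the past. Then
$$\begin{aligned}G(z_{t+1})&\le G(z_t)-\tfrac\gamma2\big(\|\nabla G\|^2+\|v_t\|^2-\|e_t\|^2\big)+C\kappa\gamma^2\|v_t\|^2,\\ W\,\mathbb E\|e_{t+1}\|^2&\le(W-\gamma)\|e_t\|^2+C\kappa E,\\ \mathbb E\|v_{t+1}\|^2&\le\|v_t\|^2+2\langle v_t,D\rangle+2\gamma\|\nabla G\|^2+C\kappa E.\end{aligned}$$
The first line integrates Lemma A.2(1) along the step. The second uses the variance bound. The third also uses Lemma A.2(3) and $p\le\gamma$.

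Since $2\langle v_t,D\rangle=-2E/\gamma+2C_1M\gamma\|v_t\|^2$, we obtain
$$\mathbb E\Psi_{t+1}\le\Psi_t-\tfrac\gamma4\|\nabla G\|^2-\gamma\big(\tfrac38-Cc_0\big)\|v_t\|^2-\big(\tfrac{2\alpha}{c_0}-C\big)\kappa E.$$
For small $c_0$, the right side is at most $\Psi_t-\frac\gamma4(\|\nabla G\|^2+\|v_t\|^2)$.

*Success.* The stopped process $\Psi_{t\wedge\tau}$ is therefore a nonnegative supermartingale, and $\Pr(\tau\le N)\le0.03$. Summing the descent inequality and applying Markov's inequality shows that, with probability at least $0.96$,
$$\tau>N\qquad\text{and}\qquad\gamma\sum_{t<N}\big(\|\nabla G(z_t)\|^2+\|v_t\|^2\big)\le1200.$$
Take $N=\lceil C_2T/\gamma\rceil$ with $C_2$ large. On this event, Lemma A.3 shows that at least $99\%$ of the iterates are $\epsilon$-stationary. By Cauchy–Schwarz, the path length is at most $\sqrt{1200\gamma N}\le C\sqrt T$.

*Cost.* With probability at least $0.99$, Step 4 makes at most $100pN$ full passes. Step 1 makes at most one per distance $r$ travelled. So with probability at least $0.9$ the run succeeds at cost
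$$C\big(KTWr^{2(q-2)}+nT/W+n\sqrt T/r\big).$$

- For $n\le KT$, take $r=1$ and $W=\max\{1,\sqrt{n/K}\}$. The cost is $O(\Gamma(n))$.
- For $KT<n\le KT^q$, take $r^2=(n/(KT))^{k-1}$ and $W=r\sqrt T$. All three terms equal $\Gamma(n)$.
- For $n>KT^q$, take $r=\sqrt{1200\gamma N}$ and $W=100\gamma N$. Step 1 makes no full pass on the event above, and Step 4 makes none with probability at least $0.99$. Only the first term remains, and it is $O(KT^q)$.

The algorithm is halted if it would exceed its budget. ∎

## B. Tools for the Lower Bounds

Notation introduced in Section 3 and Appendix A is no longer in use. Fix a smooth nonincreasing function $\sigma$ with $\sigma=1$ on $(-\infty,1]$, $\sigma=0$ on $[4,\infty)$, and $\sigma'\le-1/4$ on $[2,3]$. For $t=(t_0,\dots,t_J)$ and $1\le j\le J$, define
$$d_j(t)=(3-t_{j-1})_+^2+\sum_{s\ge j}(t_s-2)_+^2,\qquad\chi_j=\sigma(20d_j),\qquad\psi_j=\sigma(100d_j).$$
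We call $\chi_j$ and $\psi_j$ the *gates* of link $j$.

**Lemma B.1.**

1. The gates have bounded, Lipschitz gradients, uniformly in $J$. The $\chi_j$ have disjoint closed supports, and $\chi_j=1$ near the support of $\psi_j$.
2. Suppose $t_0>3$, $t_J<2$, and no coordinate lies in $[2,3]$. Then some $j$ has $t_j<2$ and $\chi_j=\psi_j=1$ near $t$. We call this $j$ the *frontier*.
3. Where $t_\ell,\dots,t_J<1$, neither the gates nor $\sum_{j\ge1}\sigma(t_j)$ depend on these coordinates, and the gates of links $j>\ell$ vanish.

*Proof.* The function $d_j$ is $2$-smooth and $\|\nabla d_j\|^2=4d_j$, which gives the derivative bounds. The support of $\chi_j$ lies in $\{d_j\le1/5\}$. For $j<j'$, the terms containing $t_{j'-1}$ give $d_j+d_{j'}\ge1/2$, so the supports are disjoint. The support of $\psi_j$ lies in $\{d_j\le1/25\}$, and $\chi_j=1$ on $\{d_j\le1/20\}$.

For part 2, let $j-1$ be the last index whose coordinate exceeds $3$. Part 3 is immediate from the formulas. ∎

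**Lemma B.2.** Let $S$ be a set of $\nu n\ge1$ indices, and put $\varrho(s)=\mathcal R(s\mathbf 1_S)$ for $s\ge0$. This function depends on $S$ only through $\nu$. It satisfies $\varrho(0)=0$ and $0\le\varrho'(s)\le\nu(1+\kappa s)^{q-1}$. If $\nu(1+\kappa H)^{q-1}\le1$, then the derivative of $\chi\mapsto\varrho(H\chi)$ on $[0,1]$ is at most $H$ and is $qH$-Lipschitz.

*Proof.* By (2), $\varrho'(s)=\nu\,\omega(s)^{q-1}$, where $\omega(s)=\kappa(s-\eta(s))$ and $\omega(0)=1$. Convexity of $\varrho$ makes $\omega$ nondecreasing. The threshold $\eta(s)$ is also nondecreasing, so $\omega$ is $\kappa$-Lipschitz. Thus $\omega(s)\le1+\kappa s$, and $\varrho'$ is $(q-1)\kappa\nu(1+\kappa H)^{q-2}$-Lipschitz on $[0,H]$. The claims follow. ∎

**Hidden chains.** Both hard instances have the following random structure. Disjoint sets of indices, called *packets*, are arranged in $m$ groups of $g\ge3$ packets. Each of $J$ links picks one packet in every group and may attach an independent random label to that pick. Let $S_j$ be the union of the packets picked by link $j$. Different groups are independent. Given the earlier links, each pick is uniform on a set of at least $g/2$ packets.

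We will specify sets $X_1,\dots,X_J$, depending on the instance, with two properties.

- **(P1)** For $x\in X_\ell$, the answer to $(i,x)$ is given by a fixed rule. The rule uses only $\ell,i,x$, the data of links $j<\ell$, whether $i\in S_\ell$, and, if so, the label of that pick.
- **(P2)** No point of any $X_\ell$ is $\epsilon$-stationary.

We simulate an algorithm in phases $\ell=1,\dots,J$. At the start of phase $\ell$, reveal the links $j<\ell$. Answer every query by the rule in (P1), revealing the data that the rule uses. A group becomes *open* when, during this phase, its pick for link $\ell$ is queried or at least $g/4$ of its packets have been queried. The phase ends when more than $\delta_0m$ groups are open, where $\delta_0=10^{-5}$.

Given the algorithm's seed, the history is a product event over the groups. Consequently, whenever a query is chosen:

> $(\ast)$ At most $\delta_0m$ groups are open, and the groups are conditionally independent. In a group that is not open, each link $j\ge\ell$ picks any given packet with conditional probability at most $4/g$, and its label retains its original distribution.

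**Lemma B.3.** Assume (P1) and (P2). Suppose that each point chosen in phase $\ell$ of the simulation lies outside $X_\ell$ with conditional probability at most $1/(8mgJ)$. Then $\mathcal N>\delta_0mgJ/256$.

*Proof.* Consider an algorithm with budget $N\le\delta_0mgJ/256$. Treat its output as query $N+1$, and then cycle through the indices so that all phases finish.

During the first $Q$ queries of a phase, at most $4Q/g$ groups open because a quarter of their packets were queried. By $(\ast)$, at most $4Q/g$ open in expectation because their pick was found. For $Q=\lfloor\delta_0mg/128\rfloor$, Markov's inequality shows that the phase ends within $Q$ queries with probability at most $1/16$. By Markov's inequality again, with probability at least $7/8$, at least $J/2$ phases last longer than $Q$. In that case the phases take more than $N$ queries in total, so the output is chosen during a phase.

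Since $N+1\le mgJ$, with probability at least $7/8$ none of the first $N+1$ points falls outside the set $X_\ell$ of its phase. On both events, the real and simulated runs agree by (P1), and the output fails by (P2). The average success probability is at most $1/4$, so the same holds on some fixed instance. ∎

## C. Proof of Theorem 4.2

**Parameters.** Let $T_1=c_1T$, with small constants $c_1,c_2\le1$ fixed below. Call $H$ *admissible* if
$$1/T_1\le H\le c_2T_1,\qquad\bar n(H):=4T_1\min\{1,H\}(1+\kappa H)^{q-1}\le n.$$
For such an $H$, put
$$w=(1+\kappa H)^{q-1},\qquad g=\lceil3w\max\{1,H\}\rceil,\qquad m=\lfloor T_1\min\{H,1/H\}\rfloor.$$
Then $\frac38\bar n(H)\le mg\le\bar n(H)$. Use packets of size $\lfloor n/(mg)\rfloor$ and independent uniform picks. Each $S_j$ contains the same fraction $\nu\in[\frac1{2g},\frac1g]$ of the indices. Set $\beta=\nu wH/\sqrt m$. Direct substitution gives
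$$\nu w\le\tfrac13,\qquad\nu wH\le\tfrac13,\qquad\beta\le H,\qquad\tfrac18\sqrt{H/T_1}\le\beta\le\tfrac12\sqrt{H/T_1}.\tag{4}$$

**Losses.** Write $x=r\zeta$, with $\zeta=(\zeta_0,\dots,\zeta_J)$, $\zeta_0\in\mathbb R$ and $\zeta_j\in\mathbb R^{m\times D}$ for $j\ge1$. The label of link $j$ in group $s$ is a uniformly random standard basis vector $e_{j,s}$ in row $s$. Let $e_j=m^{-1/2}\sum_se_{j,s}$, a unit vector, and let $s(i)$ be the group of index $i$.

Define $\rho(\xi)=\sigma(\|\xi\|^2/4)\,\xi$. This map is the identity for $\|\xi\|\le2$ and has norm at most $4$. Its Jacobian is bounded and Lipschitz, uniformly in the dimension. Evaluate the gates at
$$t_0=\zeta_0,\qquad t_j=24\langle e_j,\rho(\zeta_j)\rangle.$$
With $\vartheta=1/(16q)$, define
$$\begin{aligned}F&=(4-\zeta_0)_+^2+\sum_{j=1}^J\big[\sigma(t_j)+C_3(\|\zeta_j\|-1)_+^2\big],\\ h_i&=H\sum_{j:\,i\in S_j}\big(\chi_j-\vartheta\psi_j\langle e_{j,s(i)},\rho(\zeta_j)\rangle\big),\\ l_i&=\Lambda F+\varrho(H)-\sum_j\varrho(H\chi_j)+h_i.\end{aligned}$$
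Fix $C_3$ so that $\|\nabla_{\zeta_j}F\|\ge1$ whenever $\|\zeta_j\|\ge2$. Set $\Lambda=C_4\beta$, where $C_4$ is fixed in Lemma C.2. By (4), we can choose $c_2$ so that $\Lambda\le1/30$. Put $J=\lfloor1/(30\Lambda)\rfloor$ and $r=C_5\sqrt H$.

**Lemma C.1.** For large $C_5$, Assumption 2.1 holds with $L=\Delta=1$. The losses have variance at most $1$ at every point.

*Proof.* At most one $\chi_j$ is nonzero, and $\psi_j\le\chi_j$. Hence $l_i\ge0$.

The function $F$ is a sum of $C$-smooth functions of separate blocks. The map $\zeta\mapsto t$ acts blockwise and has a bounded, Lipschitz Jacobian. Near any point, at most one link contributes gated terms. Lemmas B.1 and B.2 therefore show that $l_i$ is $C(\Lambda+H)/r^2$-smooth in $x$. This is at most $1$ for large $C_5$.

At $x=0$ all gates vanish, so $l_i(0)=\Lambda(16+J)+\varrho(H)\le17/30+1/3<1$. Finally, the variance is at most $\mathsf A[h_i^2]\le\nu(5H/4)^2\le1$, because $w\ge H$. ∎

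**Lemma C.2.** If $t_J<2$, then $\|\nabla_\zeta\Phi\|\ge c\beta$.

*Proof.* We have $\Phi=\Lambda F+\varrho(H)+Z$, where $Z=\mathcal R(h)-\sum_j\varrho(H\chi_j)$. Outside the supports of the $\psi_j$, the function $Z$ vanishes identically.

Near the support of $\psi_j$, we have $h_i=0$ off $S_j$ and $|h_i/H-1|\le1/(4q)$ on $S_j$. By (2), $ny_i=(\omega+\kappa h_i)_+^{q-1}$ for some $\omega$, and $\omega\le1$ because $h\ge0$. Thus $ny_i\le e^{1/4}w\le4w/3$ on $S_j$. By (4), $S_j$ carries total weight less than $1/2$, so $\omega_+^{q-1}\ge1/2$. Therefore, on $S_j$,
$$ny_i\ge\omega^{q-1}(1+\kappa h_i)^{q-1}\ge3w/8.$$

It follows that $\nabla Z=-\nabla[\psi_j\langle v,\rho(\zeta_j)\rangle]$, where
$$v=\vartheta H\sum_{i\in S_j}y_i\,e_{j,s(i)}$$
is held fixed in the differentiation. The bounds on the weights give $\|v\|\le4\vartheta\beta/3$ and $\langle v,e_j\rangle\ge\vartheta\beta/3$. In particular, $\|\nabla Z\|\le C\beta$ everywhere, with $C$ independent of $C_4$.

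We need one geometric fact. If $\|\zeta_j\|<2$, $t_j\le3$ and $\langle v',e_j\rangle\ge\|v'\|/4$, then
$$\big\|v'-a\,\nabla(\|\zeta_j\|-1)_+^2\big\|\ge\|v'\|/16\qquad\text{for all }a\ge0.\tag{5}$$
This is trivial if $\|\zeta_j\|\le1$. Otherwise the subtracted vector is $a'u$, where $a'\ge0$ and $u$ is a unit vector with $\langle u,e_j\rangle\le1/8$. If $a'\ge\frac32\|v'\|$, use the triangle inequality. If not, take the inner product with $e_j$. This proves (5).

If $\zeta_0\le3$, or if $\|\zeta_j\|\ge2$ for some $j\ge1$, then $\|\nabla F\|\ge1$. If neither holds and some $t_j\in[2,3]$, then (5) with $v'=-24\sigma'(t_j)e_j$ gives $\|\nabla F\|\ge3/8$. In these cases,
$$\|\nabla_\zeta\Phi\|\ge3\Lambda/8-C\beta\ge\beta$$
for large $C_4$.

In the remaining case there is a frontier $j$. The negative gradient of $\Phi$ in block $j$ has the form in (5), with $v'=v-24\Lambda\sigma'(t_j)e_j$. Since $\sigma'\le0$, we have $\langle v',e_j\rangle\ge\|v'\|/4$ and $\|v'\|\ge\vartheta\beta/3$. Now apply (5). ∎

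**Hiding.** Let $X_\ell=\{x:t_j<1\text{ for all }j\ge\ell\}$. Property (P1) follows from Lemma B.1(3): the rule sets $t_\ell,\dots,t_J$ to zero. On $X_\ell$, Lemma C.2 and (4) give $\|\nabla_x\Phi\|\ge c\beta/r\ge c'/\sqrt{T_1}$, with $c'$ independent of $c_1$. This exceeds $\epsilon$ for small $c_1$, proving (P2).

Fix a point chosen in phase $\ell$ and a link $j\ge\ell$. The open groups contribute at most $4\sqrt{\delta_0}<1/48$ to $\langle e_j,\rho(\zeta_j)\rangle$. The other groups contribute at most
$$\Big(\sum_{s\text{ not open}}\langle e_{j,s},\rho(\zeta_j)\rangle^2\Big)^{1/2}.$$
By $(\ast)$, the sum has conditional mean at most $16/D$. Markov's inequality and a union bound show that the point lies outside $X_\ell$ with probability at most $CJ/D$. Taking $D=\lceil8CmgJ^2\rceil$, Lemma B.3 gives
$$\mathcal N\ge c\,mgJ\ge c\,\bar n(H)\sqrt{T/H}.\tag{6}$$

**Choice of $H$.** For $T\ge C$ and $n\ge2^{q+1}K$, the value $H=1/T_1$ is admissible. Take the largest admissible $H$. If $H=c_2T_1$, then (6) is at least $cKT^q$, which implies all the claimed bounds.

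Otherwise $\bar n(H)=n$ by continuity, so $\mathcal N\ge cn\sqrt{T/H}$. Admissibility gives
$$H\le Cn/T,\qquad H\le C\max\{1,(n/(KT))^{k-1}\},\qquad H\le T.$$
The first inequality yields $\mathcal N\ge c\sqrt n\,T$. The second yields $cn\sqrt T$ for $n\le KT$, and $c\,\Gamma(n)$ for $KT\le n\le KT^q$. The third yields $cn\ge cKT^q$ for larger $n$. ∎

## D. Proof of Theorem 4.4

Let $k=2$. Take a large integer $m$, a number $\mu\in[1,m]$, and $n\ge Cm^2$. We first build an instance for the penalty $\frac\mu2\|y-\mathbf 1/n\|^2$, with $L$ and $\Delta$ equal to an absolute constant, and rescale it at the end. Formula (2) and Lemma B.2 apply with $n/\mu$ in place of $\kappa$. In particular, $y_i=(h_i-\eta)_+/\mu$.

**Losses.** Packets are single indices, $g=\lfloor n/m\rfloor$, and $J=\lfloor m/\sqrt\mu\rfloor\le g/2$. In each group, the links pick uniformly without replacement. The sets $S_j$ are thus disjoint and have size $m$. Put
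$$H=\frac\mu{4m},\qquad a=\frac{\sqrt\mu}{100m}\le\frac H{25},\qquad\theta=\frac1{\sqrt\mu},\qquad\Lambda=C_6a,$$
where $C_6$ is fixed in Lemma D.1. Note that $\theta a=1/(100m)$.

Let $\phi$ be smooth and odd, with $0\le\phi'\le1$, $\phi(s)=s$ on $[-4,4]$, and $\phi'=0$ outside $[-5,5]$. For $x\in\mathbb R^n$, define
$$t_0=4,\qquad t_j=\frac1m\sum_{i\in S_j}\phi(x_i/a),\qquad h_i=H\sum_{j:\,i\in S_j}\chi_j-\phi(x_i),$$
$$p_i=\Lambda\sum_{j=1}^J\sigma(t_j)-\sum_j\varrho(H\chi_j)+h_i,\qquad l_i=C_7+\frac\theta2\|x\|^2+\sigma\Big(\frac{\|x\|^2}{R^2}\Big)p_i.$$

Since the $S_j$ are disjoint, the Jacobian of $t$ has norm at most $1/(a\sqrt m)$ and is $C/(ma^2)$-Lipschitz. We have $ma^2=H/2500$, $aJ\le1$, $J\le m$ and $H\le1/4$. Lemma B.2 applies because $\frac mn(1+nH/\mu)=\frac mn+\frac14\le1$.

Together with Lemma B.1, these facts show that the gated terms of $p_i$ are bounded, Lipschitz and smooth with absolute constants. The same holds for $\phi(x_i)$ and for the block-separable sum $\Lambda\sum_j\sigma(t_j)$. For any $R\ge1$, multiplying by the cutoff preserves these properties. Let $C_7$ bound the magnitude and Lipschitz constant of the product, and set $R=(C_7+1)/\theta$.

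Then $l_i\ge0$, $l_i(0)\le C_0$, and $l_i$ is $C_0$-smooth, for an absolute constant $C_0\ge1$. Moreover, $\|\nabla\Phi(x)\|\ge\theta\|x\|-C_7\ge1$ whenever $\|x\|\ge R$.

**Lemma D.1.** If $\|x\|<R$ and $t_J<2$, then $\|\nabla\Phi(x)\|>1/(100\sqrt m)$.

*Proof.* Suppose not. Write $y(S)=\sum_{i\in S}y_i$. For $i\in S_j$,
$$\partial_i\Phi=\theta x_i-y_i\phi'(x_i)+\frac{b_j}{ma}\phi'(x_i/a),\tag{7}$$
$$b_j=\Lambda\sigma'(t_j)+H\sum_{s=1}^J\frac{\partial\chi_s}{\partial t_j}\big(y(S_s)-\varrho'(H\chi_s)\big).$$
For an index in no $S_j$, the last term of (7) is absent.

*Step 1: $\eta\ge-H$.* At most $R^2/a^2=O(m^2)$ coordinates exceed $a$. Hence at least $n/2$ indices have $h_i\ge-H/2$. If $\eta<-H$, their total weight is at least $n/(16m)>1$, which is impossible. It follows that $y_i\le2H/\mu=1/(2m)$ whenever $x_i\ge0$.

*Step 2: large coordinates.* Write $x=x'+x''$, where $x''$ keeps the coordinates outside $[-5a,100a]$. On those coordinates the last term of (7) vanishes, and Step 1 gives $|\partial_i\Phi|\ge\theta|x_i|/2$. Therefore
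$$\|x''\|\le\tfrac1{50}\sqrt{\mu/m},\qquad\|x'\|_\infty\le100a.$$
In particular, every $|x_i|\le1$, so $\phi(x_i)=x_i$ and $\phi'(x_i)=1$.

*Step 3: $\eta\le H/4$.* At most one gate $\chi_s$ is nonzero, and $(u-H/4)_+\le u^2/H$ for all $u$. Since $H/4>5a$, a threshold $\eta>H/4$ would give
$$1=\sum_iy_i\le\frac{mH}\mu+\frac1\mu\sum_i(-x_i-H/4)_+\le\frac14+\frac{\|x''\|^2}{\mu H}<1.$$

*Step 4: the gate terms are small.* The map $h\mapsto y(h)$ is the projection of $\mathbf 1/n+h/\mu$ onto the simplex, so it is $1/\mu$-Lipschitz in $\ell_2$. It is $2/\mu$-Lipschitz in $\ell_\infty$, because $\eta$ is $1$-Lipschitz in that norm.

Only one index $s$ can contribute to $b_j$. For that index, $h=H\chi_s\mathbf 1_{S_s}-x$, while $\varrho'(H\chi_s)$ is the weight of $S_s$ at $H\chi_s\mathbf 1_{S_s}$. Thus
$$|y(S_s)-\varrho'(H\chi_s)|\le\frac{200ma+\sqrt m\,\|x''\|}\mu\le\frac3{\sqrt\mu}.$$
Since $H/\sqrt\mu=25a$, we get $|b_j-\Lambda\sigma'(t_j)|\le Ca$, with $C$ independent of $C_6$. Fix $C_6$ so that $b_j\le-a$ whenever $t_j\in[2,3]$.

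*Step 5: contradiction.* If $t_j\le3$, then at least $m/9$ indices of $S_j$ have $x_i\le4a$, because $\phi\ge-5$. Call these indices *low*.

Suppose some $t_j\in[2,3]$. By (7), a low index with $|x_i|\le4a$ has $\partial_i\Phi\le\frac1{25m}-\frac1m$. A low index with $x_i<-4a$ has $\partial_i\Phi\le\theta x_i\le-\frac1{25m}$.

Otherwise there is a frontier $j$, where $\chi_j=1$ and $b_j=\Lambda\sigma'(t_j)\le0$. By Step 3, each of its low indices has
$$y_i\ge\frac{H-4a-H/4}\mu\ge\frac1{8m},\qquad\text{so}\qquad\partial_i\Phi\le\frac1{25m}-\frac1{8m}.$$

In both cases, at least $m/9$ partial derivatives are at most $-1/(25m)$. Hence $\|\nabla\Phi\|\ge1/(75\sqrt m)$, a contradiction. ∎

**Hiding.** Let
$$X_\ell=\{x:t_j<1\text{ for all }j\ge\ell\}\cup\{x:\|x\|>2R\}.$$
Property (P1) follows from Lemma B.1(3) and the cutoff. Property (P2) holds at tolerance $1/(100\sqrt m)$.

Consider a point chosen in phase $\ell$ with $\|x\|\le2R$. The set $I=\{i:x_i>a/4\}$ has $O(m^2)$ elements. If $t_j\ge1$, then $|S_j\cap I|\ge0.15m$, so at least $m/10$ of these indices lie in groups that are not open. For $j\ge\ell$, property $(\ast)$ makes this last count a sum of independent indicators with mean at most $4|I|/g=O(m^3/n)$.

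The Chernoff bound $\Pr(X\ge s)\le(e\,\mathbb EX/s)^s$ and a union bound over $j$ give
$$\Pr(x\notin X_\ell\mid\text{history})\le J\,(C_8m^2/n)^{m/10}$$
for an absolute constant $C_8$. For $n\ge2C_8m^2$ and large $m$,
$$8nJ^2(C_8m^2/n)^{m/10}\le8C_8m^4\,2^{1-m/10}\le1.$$
So Lemma B.3 applies and gives the lower bound $c\,mgJ\ge c\,nm/\sqrt\mu$.

**Rescaling.** Dividing $f$ by $C_0$ gives $L=\Delta=1$ and $\lambda=\mu/(C_0n)$. For given $\kappa$ and $T$, take
$$\mu=\frac{C_0n}\kappa,\qquad m=\Big\lfloor\frac T{(100C_0)^2}\Big\rfloor.$$
The rescaled tolerance is then at least $\epsilon$. The hypotheses of Theorem 4.4 ensure that $m$ is large, $\mu\ge1$ and $n\ge Cm^2$. The remaining condition $\mu\le m$ holds when $n\le c_3\kappa T$, for a small absolute constant $c_3$. In that range we obtain $\mathcal N\ge c\sqrt{n\kappa}\,T$.

For $c_3\kappa T\le n\le\kappa T$, Theorem 4.2 gives $\mathcal N\ge cn\sqrt T\ge c\sqrt{c_3}\sqrt{n\kappa}\,T$. For $n\ge\kappa T$, it gives the required lower bound directly. Since $K=\kappa\le n$, Theorem 4.1 supplies the matching upper bound in every case. ∎
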